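# The Number of Objectives in Single-Level Representations of Bilevel Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The induced set and the efficient set of a bilevel multiobjective problem are known to be efficient sets of single-level problems with many objectives. We determine how many are needed in the worst case when the data are compact and continuous and the single-level problem has continuous objectives and no auxiliary variables. With $n_u$ upper-level variables, $p_u$ upper-level objectives, and $p_l$ lower-level objectives, the induced set needs exactly $n_u+p_l$ objectives under an arbitrary binary relation and exactly $n_u+p_l+1$ under the Pareto relation. Thus, the theorems of Eichfelder and Fülöp are optimal. The efficient set needs exactly $n_u+p_u+p_l-1$ objectives under an arbitrary relation. For $p_u\ge 3$, it can be nonempty and have no Pareto representation at all.

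**Keywords** Two-level optimization · Multiobjective programming · Binary relations · Objective reduction · Covering dimension

## 1 Introduction

In a bilevel optimization problem, a leader chooses a decision and a follower answers it optimally [1]. The pairs that arise in this way form the induced set, over which the leader optimizes. Since two sets of preferences are involved, it is natural to look for one multiobjective problem that expresses both.

Fülöp [2] wrote the induced set of a bilevel linear program as the Pareto optimal set of a multiobjective linear program. Fliege and Vicente [3] captured the optimal solutions themselves by means of a nonstandard binary relation; see also Ivanenko and Plyasunov [4]. Eichfelder [5] represented the induced set of a nonlinear problem with several objectives at each level.

Ruuska, Miettinen, and Wiecek [6] brought these results into a common multiobjective form. With $n_u$ upper-level variables, $p_u$ upper-level objectives, and $p_l$ lower-level objectives, their versions of the theorems of Fülöp, of Eichfelder, and of Fliege and Vicente use $n_u+p_l+1$, $n_u+p_l$, and $n_u+p_u+p_l$ objectives, respectively. They pointed out that every upper-level variable becomes an objective, and that the resulting number of objectives limits the use of the theorems (see also [7]). They also began a search for other functions and relations that produce the same efficient set.

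The reductions of this number that we know of exploit special structure. Löhne [8] removed one objective from Fülöp's linear construction by changing the ordering cone. For a given multiobjective problem, one can discard redundant objectives [9, 10] or, if the objectives are linear, pass to the rank of the objective matrix [11]. We are not aware of a published lower bound that applies to arbitrary nonlinear objectives.

In this paper, we find the exact worst-case numbers for problems with a compact feasible set and continuous objectives. As in [6], the single-level problem is posed on the original feasible set. We require its objectives to be continuous, but otherwise both the objectives and the relation may depend on the problem in any way. For all $n_u,p_u,p_l\geq1$, the numbers are as follows.

| | Arbitrary relation | Pareto relation |
|---|---|---|
| Induced set | $n_u+p_l$ | $n_u+p_l+1$ |
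| Nonempty efficient set | $n_u+p_u+p_l-1$ | $\infty$ if $p_u\ge3$ |

Hence, two of the three theorems in [6] cannot be improved, and the third can be improved by exactly one objective. All our examples have linear objective functions.

The obstruction is that induced sets need not be closed, a fact known from mixed-integer bilevel programming [12, 13]. We construct problems in which optimal and nonoptimal decisions are alternately limits of one another, as in Hausdorff's difference hierarchy [14, Sect. 22.E]. Using Lebesgue's covering theorem [15], we show that each alternation costs one objective. The last objective in Fülöp's theorem requires a separate argument about connected sets of dominated decisions.

Section 2 contains the definitions. The induced set is treated in Section 3 and the efficient set in Section 4. Mixed-integer linear, convex, and specially structured problems are considered in Section 5, and Section 6 concludes.

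## 2 Problem Formulation

For vectors, $\le$ and $<$ are understood componentwise, and $e$ denotes a vector of ones. The *Pareto relation* is defined by
$$\bar y\prec_{\rm P}y\iff \bar y\le y\ \text{ and }\ \bar y\ne y.$$
Given a function $g\colon X\to\mathbb R^q$ and a binary relation $\prec$ on $g(X)$, the *efficient set* is
$$E(X,g,\prec)=\{x\in X:\text{ there is no }\bar x\in X\text{ with }g(\bar x)\prec g(x)\}.$$

Let $n_u,p_u,p_l\ge1$. A *bilevel multiobjective optimization problem* (BMOP) of *type* $(n_u,p_u,p_l)$ consists of a nonempty compact set $X\subset\mathbb R^{n_u}\times\mathbb R^{n_l}$ and continuous functions $f_u\colon X\to\mathbb R^{p_u}$ and $f_l\colon X\to\mathbb R^{p_l}$. The number $n_l$ is arbitrary, and decisions are written $x=(x_u,x_l)$. The *induced set* and the *efficient set* of the optimistic problem are
$$X_{\rm I}=\{x\in X:\text{ no }\bar x\in X\text{ has }\bar x_u=x_u\text{ and }f_l(\bar x)\prec_{\rm P}f_l(x)\},\qquad X_{\rm E}=E(X_{\rm I},f_u,\prec_{\rm P}).$$

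A *representation* of a set $S\subset X$ with $q$ objectives is a continuous function $g\colon X\to\mathbb R^q$ together with a relation $\prec$ such that $E(X,g,\prec)=S$. We denote the least possible $q$ by $\mu(S)$. If the relation must be $\prec_{\rm P}$, we denote it by $\mu_{\rm P}(S)$, with the value $\infty$ if no such representation exists. Continuity is needed to make the question meaningful, since otherwise an indicator function would do.

Theorems 3.1–3.3 of [6] provide three representations. The function $(x_u,-\langle e,x_u\rangle,f_l)$ represents $X_{\rm I}$ with the Pareto relation. The functions $(x_u,f_l)$ and $(x_u,f_u,f_l)$ represent $X_{\rm I}$ and $X_{\rm E}$, respectively, with suitable other relations. Therefore, every BMOP satisfies
$$\mu_{\rm P}(X_{\rm I})\le n_u+p_l+1,\qquad \mu(X_{\rm I})\le n_u+p_l,\qquad \mu(X_{\rm E})\le n_u+p_u+p_l. \tag{1}$$

We say that $g$ *separates* $S$ if $g(S)\cap g(X\setminus S)=\emptyset$. A continuous function belongs to a representation of $S$ if and only if it separates $S$. Indeed, the efficiency of a decision depends only on its outcome. Conversely, for a separating $g$, one can let $\bar y\prec y$ hold exactly when $y\notin g(S)$.

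Finally, for any $q\geq1$, we write $\pi\colon\mathbb R^q\to\mathbb R^{q-1}$ for the linear map
$$\pi(y)=(y_1-y_q,\dots,y_{q-1}-y_q).$$
Its kernel is spanned by $e$. Hence, $\pi$ is injective on every set that contains no pair $\bar y<y$.

## 3 Representations of the Induced Set

In this section, we show that the first two bounds in (1) are attained. We first derive a general lower bound for $\mu$ and apply it to an explicit problem. We then turn to the Pareto relation.

An *$m$-box* is a product of $m$ nondegenerate compact intervals. We call a continuous function from a box to $\mathbb R^q$ *spanning* if any two opposite facets have disjoint images. A $0$-box is a point, and every function on it is spanning.

We use two classical facts [15]. By Lebesgue's covering theorem, if finitely many closed sets cover an $m$-box and none of them meets two opposite facets, then $m+1$ of them have a common point. Moreover, a compact subset of a finite union of cubes of dimension at most $m-1$ has finite closed covers of arbitrarily small mesh in which no point lies in more than $m$ sets. The following consequence is standard.

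**Proposition 3.1** *Let $m\geq1$, and let $\varphi\colon K\to\mathbb R^q$ be spanning on an $m$-box. Then $\varphi(K)$ is not contained in a finite union of cubes of dimension at most $m-1$. In particular, $q\ge m$.*

*Proof* Otherwise, take a cover of $\varphi(K)$ as above whose mesh is less than the distance between the images of any two opposite facets. The preimages of its members contradict Lebesgue's theorem. $\square$

The next result adds one dimension to a spanning function.

**Proposition 3.2** *Let $K$ be a box, let $\alpha<\beta$, and let $\varphi\colon K\times[\alpha,\beta]\to\mathbb R^q$ be continuous with $\varphi(\cdot,\alpha)$ spanning.*

*(a) The function $\varphi(\cdot,\tau)$ is spanning for all $\tau$ sufficiently close to $\alpha$.*

*(b) If $\varphi(K\times\{\alpha\})\cap\varphi(K\times\{\tau\})=\emptyset$ for values $\tau>\alpha$ arbitrarily close to $\alpha$, then $\varphi$ is spanning on $K\times[\sigma,\tau]$ for some $\alpha<\sigma<\tau\le\beta$.*

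*Proof* By uniform continuity, if $\tau$ is close to $\alpha$, then $\varphi(A\times[\alpha,\tau])$ and $\varphi(A'\times[\alpha,\tau])$ are disjoint for all opposite facets $A,A'$ of $K$. This proves (a). For (b), fix such a $\tau$ for which the compact sets $\varphi(K\times\{\alpha\})$ and $\varphi(K\times\{\tau\})$ are disjoint. They remain disjoint when $\alpha$ is replaced by a sufficiently close $\sigma>\alpha$. $\square$

For $0\le j\le r$, let $P_j=(0,1]^j\times\{0\}^{r-j}$. We say that a continuous function $c\colon[0,1]^r\to X$ *alternates* for $S$ if the sets $c(P_0),\dots,c(P_r)$ are contained alternately in $S$ and in $X\setminus S$, starting with either.

**Corollary 3.1** *If $c\colon[0,1]^r\to X$ alternates for $S$ and a continuous function $g$ separates $S$, then $g\circ c$ is spanning on some $r$-box in $(0,1]^r$. Hence, $\mu(S)\ge r$.*

*Proof* Suppose that $j<r$ and that $u\mapsto g(c(u,0))$ is spanning on a $j$-box $K\subset(0,1]^j$, which is trivially true for $j=0$. Because $g(c(P_j))$ and $g(c(P_{j+1}))$ are disjoint, Proposition 3.2(b) applies to $(u,\tau)\mapsto g(c(u,\tau,0))$ on $K\times[0,1]$. It yields such a box for $j+1$. The claims follow by induction and Proposition 3.1. $\square$

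We now introduce the building block of our examples. Let $n\ge0$, $p\ge1$, $m=n+p-1$, and $J\subset\{0,\dots,m\}$. Write $z\in[0,1]^m$ as $z=(w,\xi)$ with $w\in[0,1]^{p-1}$ and $\xi\in[0,1]^n$. With the convention $z_0=1$, let $\ell(z)$ be the largest index $j$ such that $z_j>0$. Define
$$\gamma(z)=\begin{cases}z_{\ell(z)}&\text{if }\ell(z)\in J,\\0&\text{otherwise,}\end{cases}$$
$$T(n,p,J)=\{(z,t):z\in[0,1]^m,\ -\gamma(z)\le t\le1\},\qquad F(z,t)=(-w,\ 2\langle e,w\rangle+t)\in\mathbb R^p.$$
The set $T(n,p,J)$ is compact, being the union of $[0,1]^{m+1}$ and the polytopes
$$\{(z,t):z\in[0,1]^m,\ z_i=0\text{ for }i>j,\ -z_j\le t\le0\},\qquad j\in J.$$
For any set $T$ of points $(z,t)$, let $G(T)$ consist of the points of $T$ that are not Pareto dominated under $F$ by a point of $T$ with the same $\xi$. Thus, $G(T)$ is the induced set for $x_u=\xi$, $x_l=(w,t)$, and $f_l=F$.

**Proposition 3.3** *Let $T=T(n,p,J)$ and $(z,t)\in[0,1]^{m+1}$. Then $(z,t)\in G(T)$ if and only if $t=0$ and $\ell(z)\notin J$.*

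*Proof*

1. If $t>0$ or $\ell(z)\in J$, then $(z,-\gamma(z))$ dominates $(z,t)$.
2. Let $\ell(z)\notin J$, and suppose that $(\bar z,\bar t)\in T$ with $\bar\xi=\xi$ dominates $(z,0)$. Then $\bar w\ge w$ and $\bar t\le-2\langle e,\bar w-w\rangle$. Since the two outcomes differ, $\bar t<0$. Hence, $j:=\ell(\bar z)\in J$. From $\bar z\ge z$ and $\ell(z)\notin J$, we obtain $j>\ell(z)$, so $z_j=0$. Therefore,
$$-\bar t\le\gamma(\bar z)=\bar z_j-z_j\le\langle e,\bar w-w\rangle\le-\bar t/2,$$
which contradicts $\bar t<0$. $\square$

Let $J_m=\{j\in\{0,\dots,m\}:m-j\text{ is odd}\}$.

**Theorem 3.1** *For every type, there is a BMOP with linear objectives such that $\mu(X_{\rm I})=n_u+p_l$.*

*Proof* Let $m=n_u+p_l-1$, $X=T(n_u,p_l,J_m)$, $x_u=\xi$, $f_l=F$, and $f_u=0$. By Proposition 3.3, the inclusion of $[0,1]^{m+1}$ in $X$ alternates for $X_{\rm I}$. The result follows from Corollary 3.1 and (1). $\square$

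This argument applies to every relation, so by (1) it cannot give more than $n_u+p_l$. For the Pareto relation, we need a further property of spanning functions. It combines Alexandroff's idea of stable values (see [15]) with a theorem of Mazurkiewicz [16], and we include a direct proof.

The proof uses the cut wire theorem [17, Theorem 5.2]: if no connected subset of a compact metric space meets both of two given closed sets, then the space is the union of two disjoint closed sets containing one of them each.

**Proposition 3.4** *Let $m\ge1$, and let $\varphi\colon K\to\mathbb R^m$ be spanning on an $m$-box. There is a closed $m$-dimensional cube $Q$ such that, for any distinct $a,b\in\operatorname{int}Q$, some connected subset of $\varphi^{-1}([a,b])$ meets both $\varphi^{-1}(a)$ and $\varphi^{-1}(b)$.*

*Proof* Let $\eta>0$ be the least distance between the images of opposite facets. Cover $\varphi(K)$ by finitely many cubes of a grid, each of diameter less than $\eta/2$, and suppose that none has the stated property.

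1. Fix one of the cubes $Q$ and a pair $a,b$ for which the property fails. By the cut wire theorem, there are disjoint open subsets $U_a\supset\varphi^{-1}(a)$ and $U_b\supset\varphi^{-1}(b)$ of $K$, possibly empty, that cover $\varphi^{-1}([a,b])$. For small $\rho>0$, the closed $\rho$-neighborhood $V$ of $[a,b]$ satisfies $V\subset\operatorname{int}Q$ and $\varphi^{-1}(V)\subset U_a\cup U_b$. Since $V$ is a convex body with $a$ and $b$ in its interior, it has a self-homeomorphism $\theta$ that fixes $\partial V$ pointwise and maps $b$ to $a$.
2. The set $A=\varphi^{-1}(V)\cap U_a=\varphi^{-1}(V)\setminus U_b$ is closed, and $\varphi$ maps its boundary in $K$ into $\partial V$. Hence, the function equal to $\theta\circ\varphi$ on $A$ and to $\varphi$ elsewhere is continuous. It omits $a$, because $A$ contains $\varphi^{-1}(a)$ and misses $\varphi^{-1}(b)$. Restricting it to $\varphi^{-1}(Q)$ and projecting radially from $a$, we obtain a continuous function $\varphi^{-1}(Q)\to\partial Q$ that agrees with $\varphi$ on $\varphi^{-1}(\partial Q)$.
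3. The functions obtained for the different cubes agree on overlaps. Together they define a continuous function on $K$ at distance less than $\eta/2$ from $\varphi$, which is therefore spanning. Its values lie in the boundaries of the cubes, contrary to Proposition 3.1. $\square$

**Theorem 3.2** *For every type, there is a BMOP with linear objectives such that $\mu_{\rm P}(X_{\rm I})=n_u+p_l+1$.*

*Proof* Let $m=n_u+p_l-1$. Since $n_u\ge1$, the last coordinate $z_m$ of $z=(w,\xi)$ is an upper-level variable.

1. We first construct the problem. Choose a dense sequence $z^k=(w^k,\xi^k)$, $k\geq1$, in $(0,1)^m$ with pairwise distinct last coordinates, and let $\varepsilon_k=\min\{1/k,z^k_1,\dots,z^k_m\}$. Let $x_u=\xi$, $f_l=F$, $f_u=0$, and
$$X=T(n_u,p_l,J_m)\cup\bigcup_{k\ge1}\{z^k\}\times[-\varepsilon_k,0].$$
This set is compact because $\varepsilon_k\to0$. A point $(z,0)$ is dominated at the lower level by a point of the $k$th added segment exactly when $z$ belongs to
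$$B_k=\{(w,\xi^k):w\le w^k,\ 2\langle e,w^k-w\rangle\le\varepsilon_k\}.$$
The set $B_k$ is a compact subset of $(0,1)^m$, contains $z^k$, lies in the hyperplane $z_m=z_m^k$, and has diameter at most $\varepsilon_k$. With $B=\bigcup_kB_k$, Proposition 3.3 gives
$$(z,0)\in X_{\rm I}\iff m-\ell(z)\text{ is even and }z\notin B. \tag{2}$$

2. By (1), it suffices to exclude a Pareto representation $g$ with at most $m+1$ objectives. Suppose that one exists. After appending constant objectives, we have $g\colon X\to\mathbb R^{m+1}$. In the rest of the proof, dominance refers to $\prec_{\rm P}$ on $g(X)$. Write $h(z)=g(z,0)$.

   By (2) and Corollary 3.1, the function $h(\cdot,0)$ is spanning on a box $K'\subset(0,1]^{m-1}$. By (2) again, $h(K'\times\{0\})$ and $h(K'\times\{\tau\})$ are disjoint for every $\tau\in(0,1]$ other than the countably many numbers $z^k_m$. By Proposition 3.2(b), $h$ is spanning on an $m$-box $K\subset(0,1]^m$. For $z\in K$, the outcome $h(z)$ is dominated if and only if $z\in B$. Both $K\cap B$ and $K\setminus B$ are dense in $K$.

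3. Let
$$W=\{y\in g(X)+\mathbb R^{m+1}_+:\text{ no }x\in X\text{ has }g(x)<y\}.$$
This set contains no pair $\bar y<y$, so $\pi$ is injective on $W$. Strict dominance is an open condition and $K\setminus B$ is dense in $K$, so $h(K)\subset W$. Consequently, $\varphi=\pi\circ h\colon K\to\mathbb R^m$ is spanning.

   Take $Q$ from Proposition 3.4, and let $Q'$ be the concentric open cube with half the side length. Since $\operatorname{int}Q\subset\varphi(K)$, the set $U=\varphi^{-1}(Q')$ is nonempty and open in $K$. Let $Y_k=h(B_k\cap K)$. These are compact sets of dominated outcomes, and their diameters tend to zero by uniform continuity.

4. Let $z\in U\cap B$ and $y=h(z)$. We claim that $y\in Y_k$ for some $k$ such that $\pi(Y_k)$ meets $\partial Q$.

   As $g(X)$ is compact, there is a nondominated outcome $\bar y\prec_{\rm P}y$. For $\lambda\in[0,1]$, the point $y_\lambda=(1-\lambda)y+\lambda\bar y$ satisfies $\bar y\le y_\lambda\le y$ and hence lies in $W$. Let $\lambda^*\in(0,1]$ be the largest $\lambda\in[0,1]$ with $\pi(y_\lambda)\in Q$.

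   For $0<\lambda<\lambda^*$, the points $\pi(y)$ and $\pi(y_\lambda)$ are distinct and lie in $\operatorname{int}Q$. By the choice of $Q$ and the injectivity of $\pi$ on $W$, there is a connected set $C\subset K$ with
$$\{y,y_\lambda\}\subset h(C)\subset[y,y_\lambda].$$
Every point of this segment is dominated by $\bar y$, so $C\subset B$. The coordinate $z_m$ takes only countably many values on the connected set $C$ and is therefore constant on it. Thus, $C$ lies in a single $B_k$, and $y,y_\lambda\in Y_k$.

   As $\lambda$ increases to $\lambda^*$, the distance between $y$ and $y_\lambda$ stays away from zero, so only finitely many indices $k$ occur. By compactness, one $Y_k$ contains both $y$ and $y_{\lambda^*}$. In particular, $y_{\lambda^*}$ is dominated, so $\lambda^*<1$ and $\pi(y_{\lambda^*})\in\partial Q$. This proves the claim.

5. Only finitely many of the sets $\pi(Y_k)$ meet both $Q'$ and $\partial Q$. The union $Y$ of the corresponding sets $Y_k$ is a compact set of dominated outcomes, and $h(U\cap B)\subset Y$ by part 4. Since $U\cap B$ is dense in $U$, it follows that $h(U)\subset Y$. Hence, $U\subset B$, which contradicts the density of $K\setminus B$. $\square$

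The problem in Theorem 3.2 has only $n_u+p_l$ variables in total. Every Pareto representation of its induced set thus has more objectives than variables.

## 4 Representations of the Efficient Set

In this section, we show that the third bound in (1) can be lowered by one and no further. We then show that the Pareto relation cannot be used in general.

The objective that can be saved is the distance to the leader's nondominated set, which may be added to the follower's objectives as a penalty. For $X_{\rm E}\ne\emptyset$, let $N$ be the closure of $f_u(X_{\rm E})$, let $\delta(x)=\operatorname{dist}(f_u(x),N)$, and define
$$g(x)=\bigl(x_u,\ f_l(x)+\delta(x)e,\ \pi(f_u(x))\bigr). \tag{3}$$

**Theorem 4.1** *Every BMOP satisfies $\mu(X_{\rm E})\le n_u+p_u+p_l-1$.*

*Proof* The empty set is separated by any function, so assume that $X_{\rm E}\neq\emptyset$. We show that the continuous function (3) separates $X_{\rm E}$. Let $x\in X$ and $\bar x\in X_{\rm E}$ satisfy $g(x)=g(\bar x)$. Since $\delta(\bar x)=0$, we have $x_u=\bar x_u$ and $f_l(x)+\delta(x)e=f_l(\bar x)$.

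If $\delta(x)>0$, then $f_l(x)<f_l(\bar x)$, which contradicts $\bar x\in X_{\rm I}$. Hence, $\delta(x)=0$, and it follows that $f_l(x)=f_l(\bar x)$, $x\in X_{\rm I}$, and $f_u(x)\in N$. The set $f_u(X_{\rm E})$ contains no pair $\bar y<y$, and neither does its closure. Thus, $\pi$ is injective on $N$, which gives $f_u(x)=f_u(\bar x)$ and $x\in X_{\rm E}$. $\square$

The function (3) depends on the solution of the problem and is not meant as a solution method. Its role is to show that the following lower bound is exact.

**Theorem 4.2** *For every type, there is a BMOP with linear objectives such that $X_{\rm E}\neq\emptyset$ and $\mu(X_{\rm E})=n_u+p_u+p_l-1$.*

*Proof* Let $m=n_u+p_l-1$, $d=p_u-1$, and $J=\{j:0\le j<m,\ j\text{ odd}\}$.

1. Let $T_u=T(0,p_u,J_d)$, with points written $(v,s)$, and let
$$T_l=T(n_u,p_l,J)\cup\bigcup_{k\ge1}\{(z,t):z\in[0,1]^m,\ z_m=1/k,\ -1/k\le t\le0\}. \tag{4}$$
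Both sets are compact. On $X=T_l\times T_u$, take $x_u=\xi$, $x_l=(w,t,v,s)$, and
$$f_l=(-w,\ 2\langle e,w\rangle+t),\qquad f_u=(-v,\ 2\langle e,v\rangle+s).$$
Then $X_{\rm I}=G(T_l)\times T_u$ and $X_{\rm E}=G(T_l)\times G(T_u)$.

2. Define $c\colon[0,1]^{d+m+1}\to X$ by $c(v,z,t)=((z,t),(v,0))$. Since $z_m$ is an upper-level variable, the sets added in (4) affect only decisions with $z_m=1/k$ for some $k$, and they dominate all such decisions with $t\geq0$. By Proposition 3.3, $c(v,z,t)\in X_{\rm E}$ if and only if
$$d-\ell(v)\text{ is even},\qquad \ell(z)\notin J,\qquad z_m\notin\{1,\tfrac12,\tfrac13,\dots\},\qquad t=0. \tag{5}$$
In particular, $X_{\rm E}\ne\emptyset$.

3. Let a continuous function $g\colon X\to\mathbb R^q$ separate $X_{\rm E}$. Write $u=(v,z_1,\dots,z_{m-1})$ and $\varphi(u,z_m,t)=g(c(v,z,t))$. By (5), the restriction of $c$ to $z_m=t=0$ alternates for $X_{\rm E}$. By Corollary 3.1, $\varphi(\cdot,0,0)$ is spanning on a box $K\subset(0,1]^{d+m-1}$. By Proposition 3.2(a), so is $\varphi(\cdot,1/k,0)$ for some $k\ge2$.

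4. For $u\in K$ and $t=0$, condition (5) fails if $z_m=1/k$ and holds if $1/k<z_m<1/(k-1)$. Proposition 3.2(b) yields $1/k<\sigma<\tau<1/(k-1)$ such that $\varphi(\cdot,\cdot,0)$ is spanning on $K\times[\sigma,\tau]$. On this box, (5) holds for $t=0$ and fails for $t>0$. One more application of Proposition 3.2(b) shows that $\varphi$ is spanning on a $(d+m+1)$-box.

By Proposition 3.1, $q\ge d+m+1=n_u+p_u+p_l-1$. Theorem 4.1 gives equality. $\square$

Theorem 4.2 applies to every alternative relation of the kind sought in [6, Sect. 4], transitive or not, as long as the accompanying function is continuous.

For the Pareto relation, we use three classical facts [14, Sect. 14]. Continuous images of Borel sets are analytic. Every nonempty analytic set is a continuous image of the irrational numbers in $[0,1]$. Finally, there is an analytic set $A\subset[0,1]$ whose complement is not analytic.

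**Theorem 4.3** *For every type with $p_u\ge3$, there is a BMOP with linear objectives such that $X_{\rm E}\ne\emptyset$ and $\mu_{\rm P}(X_{\rm E})=\infty$. Moreover, $X_{\rm E}$ is not a continuous image of $E(Z,g,\prec_{\rm P})$ for any closed subset $Z$ of a Euclidean space and any continuous $g\colon Z\to\mathbb R^q$.*

*Proof* It suffices to treat the type $(1,3,1)$, because fixed variables and zero objectives can be appended.

1. Let $A$ be as above, and let $h$ map the irrationals in $[0,1]$ continuously onto $A$. Let $\Gamma\subset[0,1]^2$ be the closure of the graph of $h$. By continuity, the only point of $\Gamma$ over an irrational $\xi$ is $(\xi,h(\xi))$. Let $r_1,r_2,\dots$ enumerate the rationals in $[0,1]$ without repetition. In the variables $(\xi,v,s,t)$, let $X$ be the union of the four sets
$$\Gamma\times\{(-1,0)\},\qquad [0,1]\times\{(0,1,0)\},$$
$$\{(r_k,0,1,-1/k):k\ge1\},\qquad \{2\}\times[0,1]\times\{(0,0)\}.$$
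The limit points of the third set lie in the second, so $X$ is compact. Let $x_u=\xi$, $f_l=t$, and $f_u=(v,-v,s)$.

2. For $\xi=r_k$, the follower chooses the point with $t=-1/k$. For every other $\xi$, all feasible responses are optimal. Thus, the points of $X_{\rm I}$ with $s<0$ are exactly the points $(\xi,h(\xi),-1,0)$ with $\xi$ irrational. The point $(2,v,0,0)$ is dominated at the upper level exactly when one of them has the same $v$. Hence,
$$\{v:(2,v,0,0)\in X_{\rm E}\}=[0,1]\setminus A.$$
Sections of analytic sets are analytic, so $X_{\rm E}$ is not analytic. In particular, it is nonempty.

3. For $Z$ and $g$ as in the statement, the set $\{(\bar z,z)\in Z\times Z:g(\bar z)\prec_{\rm P}g(z)\}$ is the intersection of a closed set and an open set. It is therefore a countable union of compact sets, and so is its projection $Z\setminus E(Z,g,\prec_{\rm P})$. Thus, $E(Z,g,\prec_{\rm P})$ is Borel, and its continuous images are analytic. $\square$

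## 5 Special Cases

The feasible sets in Theorems 3.2 and 4.2 have infinitely many pieces. In this section, we show that the lower bounds persist, with a loss of at most one objective, for mixed-integer linear problems. We then consider convex problems and a structured class from [6].

**Proposition 5.1** *For every type, there are BMOPs with linear objectives, finitely many linear constraints, and some binary lower-level variables that satisfy $\mu(X_{\rm I})=n_u+p_l$ and $\mu(X_{\rm E})\ge n_u+p_u+p_l-2$, respectively.*

*Proof*

1. The set $T(n,p,J)$ is the projection of the compact set given by $z\in[0,1]^m$, $-\sum_{j\in J}\tau_j\le t\le1$, and, for $j\in J$,
$$\beta_j\in\{0,1\},\qquad 0\le\tau_j\le z_j,\qquad \tau_j\le\beta_j,\qquad \beta_j+z_i\le1\quad(j<i\le m).$$
Indeed, $\tau_j$ can be positive only for $j=\ell(z)$, in which case it can equal $z_j$. Assign the new variables to the follower. They do not enter the objectives, so they do not affect membership in $X_{\rm I}$ or $X_{\rm E}$. For $t\ge0$, they can all be set to zero. The alternating function of Theorem 3.1 therefore lifts continuously, which proves the first claim.

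2. For the second claim, omit the added sets in (4). This removes the condition on $z_m$ from (5). If $m$ is even, then $c$ alternates on $[0,1]^{d+m+1}$. If $m$ is odd, its restriction to $z_m=0$ alternates on $[0,1]^{d+m}$. Lifting both factors as in part 1 and applying Corollary 3.1 gives $\mu(X_{\rm E})\ge d+m=n_u+p_u+p_l-2$. $\square$

If $X$ is a polytope and $f_l$ is linear, then $X_{\rm I}$ is closed, and the distance to it is a representation with one objective. One might expect convex problems to behave similarly. The next result shows that they do not.

**Proposition 5.2** *For every type with $p_l\ge2$, there is a BMOP with linear objectives and a convex semialgebraic set $X$ such that $\mu(X_{\rm I})=n_u+p_l$.*

*Proof* Let $m=n_u+p_l-2\ge1$ and $T=T(n_u,p_l-1,J_{m-1})\subset[0,1]^m\times[-1,1]$. On the latter box, the function
$$\psi(z,t)=\|z\|_2^2+\frac{z_m^2}{2+t}$$
is convex, strictly increasing in each $z_i$, nonincreasing in $t$, and at most $m+1$. Let $x_u=\xi$, $x_l=(w,t,s)$, $f_l=(-w,t,s)$, $f_u=0$, and
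$$X=\operatorname{conv}\{(z,t,s):(z,t)\in T,\ \psi(z,t)\le s\le m+2\}.$$
This set is compact, convex, and semialgebraic.

1. By convexity, $s\ge\psi(z,t)$ on $X$. If equality holds, then the strict convexity of $\|z\|_2^2$ forces the point to be a convex combination of generators with the same $z$. In that case, $(z,t)\in T$.

2. Let $(z,t)\in T$, and let $(\bar z,\bar t,\bar s)\in X$ dominate $(z,t,\psi(z,t))$ at the lower level. Then $\bar z\ge z$, $\bar t\le t$, and
$$\psi(z,t)\le\psi(z,\bar t)\le\psi(\bar z,\bar t)\le\bar s\le\psi(z,t).$$
Equality holds throughout, so $\bar z=z$, $\bar t<t$, and, by part 1, $(z,\bar t)\in T$. This requires $z_m=0$ and $t>-\gamma(z)$. Conversely, under these two conditions, lowering $t$ to $-\gamma(z)$ gives a dominating point.

3. Define $c\colon[0,1]^{m+2}\to X$ by
$$c(z_1,\dots,z_{m-1},t,z_m,\sigma)=(z,t,\psi(z,t)+\sigma).$$
By part 2, for $j\le m+1$, the set $c(P_j)$ lies in $X_{\rm I}$ if $m-j$ is odd and outside it if $m-j$ is even. The points of $c(P_{m+2})$ are dominated by lowering $\sigma$. Thus, $c$ alternates, and the result follows from Corollary 3.1 and (1). $\square$

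The last special case is problem (12) of [6], which arises in integrated design and control. Here $f_u=(f_a,f_b)$ and $f_l=(f_b,f_c)$, where $f_a$ depends only on $x_u$, and $f_b$ and $f_c$ have $p_b$ and $p_c$ components. This structure admits a simple transitive relation [6, Proposition 5.1]. The number of objectives nevertheless grows with $n_u$.

**Proposition 5.3** *Let $n_u,p_b,p_c\ge1$. Every BMOP with this structure satisfies $\mu(X_{\rm E})\le n_u+p_b+p_c$, and some satisfy $\mu(X_{\rm E})\ge n_u+p_b+p_c-1$.*

*Proof* The function $(x_u,f_b,f_c)$ determines $(x_u,f_u,f_l)$ and hence separates $X_{\rm E}$. For the lower bound, take the problem of type $(n_u,p_b,p_c)$ from Theorem 4.2. Use its upper-level objective as $f_b$ and its lower-level objective as $f_c$, and let $f_a=0$. The new lower-level problem is a product of two independent problems, so $X_{\rm I}=G(T_l)\times G(T_u)$. No point of this set dominates another under $f_b$. Thus, $X_{\rm E}$ is the same subset of $X$ as in Theorem 4.2. $\square$

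## 6 Conclusion

We determined the worst-case number of continuous objectives needed to represent a compact bilevel multiobjective problem on its own feasible set. For the induced set, Eichfelder's representation is optimal among all binary relations, and Fülöp's is optimal for the Pareto relation. For the efficient set, the generalized representation of Fliege and Vicente has exactly one objective more than necessary. With three or more upper-level objectives, its relation cannot always be replaced by the Pareto relation, even with auxiliary variables. One objective per upper-level variable is therefore an unavoidable cost of such representations in the worst case.

Two questions remain open. We do not know whether a nonempty efficient set always has a Pareto representation when $p_u\le2$. We also do not know whether the last objective in Fülöp's theorem is needed for convex problems with $p_l\ge2$, where the worst-case number is either $n_u+p_l$ or $n_u+p_l+1$.
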